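\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate,cite,indentfirst}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\beginproof{\par\noindent {\bf Proof.}\ \ }
\def\endproof{\hskip .5cm \rule{2.2mm}{2.2mm} \vskip .4cm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On the exactness of second-order tangent sets for nonconvex set-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order tangent sets give necessary optimality conditions for any closed constraint set $K$. We determine when they give the exact second-order behavior of the objective, under metric subregularity and in the presence of ordinary side constraints. For arbitrary closed $K$, a weak form of second-order regularity is necessary and sufficient. Our main result concerns sets that are $C^2$-reducible to a semialgebraic (or definable), possibly nonconvex, cone. For these sets, exactness holds if and only if the cone is locally convex wherever it is a $C^2$ manifold with or without boundary, or equivalently, the sigma term of $K$ is locally bounded above. Such a cone need not be second-order regular or a finite union of convex sets. For every other set in this class there is a regular problem, with two additional second-order cone constraints, in which the tangent set condition holds strictly at a stationary point that is not a local minimizer. In particular, the complementarity set of a semialgebraic convex cone gives exact conditions at the origin only if the cone is polyhedral. On all cone reducible sets, exactness at stationary points is restored when the directional multiplier is unique.

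\vskip 10pt
\noindent {\bf Key words.}\quad no-gap optimality condition, outer second-order tangent set, second-order regularity, quadratic growth, piecewise convex set, cone complementarity constraint
\end{abstract}

\section{Introduction}

We consider the set-constrained optimization problem
\begin{equation}\label{op}
\min f(x)\quad {\rm s.t.}\quad g(x)\in K,
\end{equation}
with $C^2$ mappings $f:\R^n\to\R$, $g:\R^n\to\R^m$ and a closed set $K\subset\R^m$. The main reason for admitting nonconvex $K$ is to cover equilibrium constraints \cite{gfr14}, second-order cone complementarity constraints \cite{cyzz} and semidefinite complementarity constraints \cite{liupan}.

Let $\Phi:=g^{-1}(K)$ be the feasible set and $L(x,\lambda):=f(x)+\la\lambda,g(x)\ra$ the Lagrange function. The critical cone at $\bar x\in\Phi$ is $C(\bar x):=\{d\mid \nabla g(\bar x)d\in T_K(g(\bar x)),\ \nabla f(\bar x)d\le0\}$. We call $\bar x$ \emph{stationary} if $\nabla f(\bar x)d\ge0$ for all $d\in T_\Phi(\bar x)$. A central aim of second-order analysis is to recognize the growth condition
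\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\kappa\,[\dist(x,S)]^2\qquad\text{for all $x\in\Phi$ near $\bar x$},
\end{equation}
where $\kappa>0$. This is quadratic growth when $S=\{\bar x\}$, and second-order weak sharpness when $S$ is the solution set.

Two numbers are attached to a direction $d\in T_\Phi(\bar x)$ with $\nabla f(\bar x)d=0$:
\begin{align}
q(d)&:=\liminf_{\substack{t\downarrow0,\ d'\to d\\ \bar x+td'\in\Phi}}\frac{f(\bar x+td')-f(\bar x)}{t^2/2},\label{defq}\\
p(d)&:=\inf_{w\in T^2_\Phi(\bar x;d)}\big\{\nabla f(\bar x)w+\nabla^2f(\bar x)(d,d)\big\},\label{defp}
\end{align}
where $T^2_\Phi$ is the outer second-order tangent set. The second subderivative $q(d)$ is the true second-order rate of increase of $f$ on $\Phi$. The number $p(d)$ takes only parabolic paths into account, so $q(d)\le p(d)$. Its advantage is that it can be computed from $T^2_K$ under the metric subregularity constraint qualification (MSCQ). We say that second-order tangent sets are \emph{exact} in direction $d$ if $q(d)=p(d)$. This is a directional form of parabolic regularity \cite[Definition 13.65]{rw}.

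Exactness was established by Bonnans, Cominetti and Shapiro \cite{bcs,bs} for second-order regular convex sets, and by Mohammadi, Mordukhovich and Sarabi \cite{mms} for parabolically derivable and parabolically regular convex sets. Finite unions of polyhedra were treated by Gfrerer \cite{gfr14}. For general closed $K$, Gfrerer, Ye and Zhou \cite{gyz} derived necessary conditions from $T^2_K$. Following Penot \cite{penot}, Ouyang, Ye and Zhang \cite{oyz} added the asymptotic second-order tangent cone $T''$, and Ma, Ouyang, Ye and Zhang \cite{moyz} extended this approach to second-order weak sharp minima. In primal form, \cite[Theorem 3.3]{moyz} says that \eqref{growth} implies
\begin{equation}\label{nec}
\nabla f(\bar x)w\ge0\quad\forall w\in T''_\Phi(\bar x;d),\qquad p(d)\ge2\kappa\,[\dist(d,T_S(\bar x))]^2
\end{equation}
for critical directions $d$. The sufficient conditions in \cite{oyz,moyz} need no regularity of $K$, but they require the first inequality to be strict for nonzero $w\perp d$. This fails even for unconstrained problems in two variables. Other sufficient conditions for nonconvex sets use second subderivatives of $K$ \cite{bgyzz}, or assume a form of parabolic regularity \cite{le}. These works leave open for which nonconvex sets the tangent set conditions are exact, and whether the cone complementarity sets are among them.

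We answer this question for problems in which the constraint $g(x)\in K$ may be accompanied by ordinary side constraints. For arbitrary closed $K$, Theorem \ref{general} identifies a weak form of second-order regularity that is necessary and sufficient for exactness under MSCQ. Our main result, Theorem \ref{main}, gives a geometric answer when $K$ is $C^2$-reducible at $\bar y=g(\bar x)$ to a possibly nonconvex cone that is semialgebraic, or more generally definable. This class contains the three types of constraints mentioned at the outset. For such $K$ the following are equivalent:
\begin{itemize}
\item $T_K(\bar y)$ is \emph{piecewise convex}, that is, locally convex at every point near which it is a $C^2$ manifold with or without boundary;
\item the sigma term of $K$, evaluated at Fr\'echet normals, is bounded above near $\bar y$;
\item second-order tangent sets are exact for all problems over $K$ with second-order cone side constraints that satisfy MSCQ;
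\item in all such problems without nonzero abnormal multipliers, a stationary point with $p(d)>0$ for all nonzero critical $d$ is a local minimizer.
\end{itemize}
Thus a property of the singular point $\bar y$ is decided by the sign of the curvature at smooth points. The geometric core is Theorem \ref{geom}, a result on local convexity in the spirit of the Tietze--Nakajima theorem \cite{val}, in which nothing is assumed at singular points.

The positive half of the theorem covers cones that are neither outer second-order regular nor finite unions of convex sets (Example \ref{horn}). The negative half applies to the second-order cone and semidefinite complementarity sets and to rank constraints, and Corollary \ref{classes} lists the points at which it does. The failure comes from non-Lipschitzian behavior of perturbed solutions, familiar from sensitivity analysis \cite{gj}, which here occurs within the linearized problem. Theorem \ref{bounds} shows that at a stationary point it can occur only if the directional multiplier is not unique.

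Section 2 collects notation and auxiliary facts. Section 3 treats general closed sets, and Section 4 develops the geometry of piecewise convex sets. The main theorem is proved in Section 5 and applied in Section 6. Section 7 concludes the paper.

\section{Notations and Preliminary Results}

For a closed set $D\subset\R^m$ and $y\in D$, we write $T_D(y)$ for the contingent cone, $\hat N_D(y)=T_D(y)^\circ$ for the Fr\'echet normal cone and $N_D(y)$ for the limiting normal cone. The directional limiting normal cone is $N_D(y;v):=\limsup_{t\downarrow0,\,v'\to v}\hat N_D(y+tv')$. The support function of $D$ is $\sigma_D$, with $\sigma_\emptyset=-\infty$. The set $D$ is \emph{locally convex} at $y$ if its intersection with some ball centered at $y$ is convex. For $v\in T_D(y)$,
\begin{align*}
T^2_D(y;v)&:=\{w\mid\exists t_k\downarrow0,\ w_k\to w:\ y+t_kv+\tfrac12t_k^2w_k\in D\},\\
T''_D(y;v)&:=\{w\mid\exists t_k,r_k\downarrow0,\ t_k/r_k\to0,\ w_k\to w:\ y+t_kv+\tfrac12t_kr_kw_k\in D\}.
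\end{align*}
Reparametrizing $t_k$ shows that $T^2_D(y;v)+\R v=T^2_D(y;v)$. If $D$ is a cone, then
\begin{equation}\label{cone}
T^2_D(0;v)=T_D(v),\quad N_D(0;v)=N_D(v),\quad T^2_D(sy;v)=s^{-1}T^2_D(y;v)\ \ (s>0).
\end{equation}

We say that MSCQ holds at $\bar x$ in direction $d$ with constant $\ell$ if $\dist(x,\Phi)\le\ell\,\dist(g(x),K)$ for all $x=\bar x+td'$ with $t>0$ small and $d'$ near $d$. The case $d=0$ is MSCQ at $\bar x$. It follows from the no nonzero abnormal multiplier constraint qualification (NNAMCQ), which requires $\ker\nabla g(\bar x)^T\cap N_K(g(\bar x))=\{0\}$. Under MSCQ in direction $d$, the inclusion $\nabla g(\bar x)d\in T_K(g(\bar x))$ implies $d\in T_\Phi(\bar x)$. When $\bar x$ and $d$ are fixed, we abbreviate
$$c:=\nabla f(\bar x)^T,\qquad A:=\nabla g(\bar x),\qquad a:=\nabla^2f(\bar x)(d,d),\qquad b:=\nabla^2g(\bar x)(d,d).$$

\begin{lemma}[cf. {\cite[Proposition 5]{gyz}}]\label{est}
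Let MSCQ hold at $\bar x$ in direction $d\in T_\Phi(\bar x)$ with constant $\ell$. For all $u\in\R^n$ and $z\in T^2_K(g(\bar x);Ad)$ there is $u'\in T^2_\Phi(\bar x;d)$ with $\|u'-u\|\le\ell\|Au+b-z\|$.
\end{lemma}
\beginproof
Let $t_k$ be a sequence associated with $z$, and put $x_k=\bar x+t_kd+\frac12t_k^2u$. By Taylor expansion, $\dist(g(x_k),K)\le\frac12t_k^2(\|Au+b-z\|+o(1))$. Write a nearest point of $\Phi$ to $x_k$ as $\bar x+t_kd+\frac12t_k^2u_k$ and take a cluster point of $u_k$.
\endproof

The next notion is that of \cite[Definition 3.135]{bs} without the convexity requirement.

\begin{definition}[Cone Reducibility]
The set $K$ is cone reducible at $\bar y\in K$ if it coincides near $\bar y$ with $\Xi^{-1}(D)$, where $D$ is a closed cone and $\Xi$ is a $C^2$ submersion with $\Xi(\bar y)=0$.
\end{definition}

After adding coordinates and composing with a linear isomorphism, we may assume that $\Xi$ is a local diffeomorphism with $\nabla\Xi(\bar y)=I$. Then $D=T_K(\bar y)$, and we call the reduction \emph{normalized}. Replacing $(g,K)$ by $(\Xi\circ g,D)$ leaves $\Phi$ unchanged near $\bar x$ and preserves MSCQ. Cone reducibility is preserved by products.

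\emph{Definable} means definable in a fixed o-minimal structure on the real field. The reader may replace this word by ``semialgebraic''. We use the following standard facts \cite{vdd,vdm}.
\begin{enumerate}[(D1)]
\item Definable set-valued mappings have definable selections. A definable function on an open set is $C^2$ outside a definable set of lower dimension. In one variable it is piecewise monotone, so it has one-sided limits in $[-\infty,\infty]$.
\item A definable set $D\subset\R^m$ has a finite stratification into connected definable $C^3$ manifolds, compatible with any finitely many given definable sets. The strata that are open in $D$, called \emph{open strata}, have dense union in $D$. For $D\ne\emptyset$ one has $\dim(\cl D\setminus D)<\dim D$, $\dim\bd D<m$ and $\dim T_D(y)\le\dim D$. A definable $C^1$ function on a definable manifold has finitely many critical values.
\item For definable $D\subset\R\times\R^{m-1}$ put $D_t:=\{x\mid(t,x)\in D\}$. For all but finitely many $t$, one has $(\cl D)_t=\cl(D_t)$, and $D_t$ is empty or has dimension at most $\dim D-1$.
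\item The finite members of a definable family have uniformly bounded cardinality. By the Cauchy--Crofton formula, the members of a definable family of sets of dimension less than $m$ in a fixed ball of $\R^m$ therefore have uniformly bounded Hausdorff measure ${\cal H}^{m-1}$.
\end{enumerate}

\begin{lemma}[cf. \cite{loi}]\label{wing}
Let $J$ be an open interval, and let $x:J\to\R^m$ and $z:J\times(0,1)\to\R^m$ be definable, with $z(t,\eta)\to x(t)$ as $\eta\downarrow0$ for every $t$. Then there are an open subinterval $J'$ and $\eta_0>0$ such that $x$ is $C^2$ on $J'$, $z$ is $C^2$ on $J'\times(0,\eta_0)$, and $\partial_t^2z(t,\eta)\to x''(t)$ for every $t\in J'$.
\end{lemma}
\beginproof
The set where $z$ is not $C^2$ has dimension at most one, so its closure meets $J\times\{0\}$ in a finite set. This gives the smoothness assertion. Let $F$ be a component of $z-x$. The limit of $\partial_tF(t,\eta)$ as $\eta\downarrow0$ exists in $[-\infty,\infty]$. Suppose it is positive for infinitely many $t$. By (D1), $\partial_tF$ then exceeds a positive constant on some rectangle $[t_1,t_2]\times(0,\eta_1)$, which contradicts $F(t_2,\eta)-F(t_1,\eta)\to0$. Negative limits are excluded in the same way. Hence $\partial_tF\to0$ on a subinterval, and we repeat the argument for $\partial_tF$.
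\endproof

\section{Exactness for general closed sets}

Recall that $K$ is \emph{outer second-order regular} at $\bar y$ in direction $v$ \cite{bcs} if $\dist(w_k,T^2_K(\bar y;v))\to0$ whenever
\begin{equation}\label{seq}
\bar y+t_kv+\tfrac12t_k^2w_k\in K,\qquad t_k\downarrow0,\qquad t_kw_k\to0.
\end{equation}
We weaken this property by testing it only against polyhedra.

\begin{definition}[Weak Second-order Regularity]
The set $K$ is weakly second-order regular at $\bar y$ in direction $v\in T_K(\bar y)$ if
$$\inf\{\|w-z\|\mid w\in P,\ z\in T^2_K(\bar y;v)\}=0$$
for every convex polyhedron $P$ that contains a sequence $w_k$ satisfying \eqref{seq}.
\end{definition}

We allow side constraints and consider the problems
\begin{equation}\label{aug}
\min f(x)\quad{\rm s.t.}\quad g(x)=(g_1(x),g_2(x))\in K\times Q
\end{equation}
with $C^2$ data, in any number of variables, at feasible points $\bar x$ with $g_1(\bar x)=\bar y$. The factor $Q$ may be absent.

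\begin{theorem}\label{general}
Let $K$ be closed, $\bar y\in K$ and $v\in T_K(\bar y)$. The following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $K$ is weakly second-order regular at $\bar y$ in direction $v$.
\item For every problem \eqref{aug} with $Q$ an orthant, $q(d)=p(d)$ holds whenever $d\in T_\Phi(\bar x)$, $\nabla f(\bar x)d=0$, $\nabla g_1(\bar x)d=v$ and MSCQ holds at $\bar x$ in direction $d$.
\end{enumerate}
\end{theorem}
\beginproof
(i)$\Rightarrow$(ii). For an orthant $Q$, the set $T^2_Q$ is a polyhedral cone that contains every sequence of type \eqref{seq} for $Q$, and $T^2_{K\times Q}=T^2_K\times T^2_Q$. Applying (i) to the projection of $P\cap(\R^m\times T^2_Q)$ onto $\R^m$ shows that $K\times Q$ is weakly second-order regular. So we may assume that $Q$ is absent.

Let $\alpha>q(d)$ be real and $\varepsilon>0$. There are points $x_k=\bar x+t_kd+\frac12t_k^2u_k\in\Phi$ with $t_k\downarrow0$, $t_ku_k\to0$ and $f(x_k)-f(\bar x)<\frac12t_k^2\alpha$. Taylor expansion gives $g(x_k)=\bar y+t_kv+\frac12t_k^2w_k$, where
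$$w_k=Au_k+b+o(1),\qquad\la c,u_k\ra+a\le\alpha+o(1).$$
Thus \eqref{seq} holds, and for large $k$ the vector $w_k$ lies in the polyhedron
$$P:=\{w\mid\exists u:\ \|Au+b-w\|_1\le\varepsilon,\ \la c,u\ra+a\le\alpha+\varepsilon\}.$$
By (i) there are $u$ and $z\in T^2_K(\bar y;v)$ with $\|Au+b-z\|\le2\varepsilon$ and $\la c,u\ra+a\le\alpha+\varepsilon$. Lemma \ref{est} yields $p(d)\le\alpha+\varepsilon+2\ell\|c\|\varepsilon$. Hence $p(d)\le q(d)$.

(ii)$\Rightarrow$(i). Let $P=\{w\mid\la n_i,w\ra\le\beta_i,\ i=1,\dots,l\}$ contain a sequence $w_k$ as in \eqref{seq}. In the variables $(s,y,\eta)$ consider
$$\min\eta\quad{\rm s.t.}\quad y\in K,\quad\eta\ge0,\quad\la n_i,y-\bar y-sv\ra-\tfrac12\beta_is^2\le\eta\ \ (i=1,\dots,l)$$
at $\bar x=(0,\bar y,0)$, with $d=(1,v,0)$. MSCQ holds, since feasibility is restored by projecting $y$ onto $K$ and then increasing $\eta$. The points $(t_k,\bar y+t_kv+\frac12t_k^2w_k,0)$ are feasible, so $q(d)=0$, and $p(d)=0$ by (ii). Hence for every $\varepsilon>0$ there is $(w_s,w,w_\eta)\in T^2_\Phi(\bar x;d)$ with $w_\eta\le\varepsilon$. The vector $z:=w-w_sv$ belongs to $T^2_K(\bar y;v)$ and satisfies $\la n_i,z\ra\le\beta_i+\varepsilon$ for all $i$. By Hoffman's lemma, $\dist(z,P)=O(\varepsilon)$.
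\endproof

\section{Piecewise convex sets}

In this section we develop the geometry needed to decide weak second-order regularity of a cone.

\begin{definition}[Piecewise Convexity]
A closed set $D\subset\R^m$ is piecewise convex if it is locally convex at every point near which it is a $C^2$ submanifold of $\R^m$, with or without boundary.
\end{definition}

An \emph{open polyhedral cone} is a set $U=\{x\mid\la n_i,x\ra>0,\ i=1,\dots,l\}$ with $l\ge1$. For a definable open set $W$, we say that $D$ \emph{bends inward in $W$} if every definable $C^2$ curve $\gamma$ in $D\cap W$, defined on an open interval, satisfies
$$\la\lambda,\gamma''(t)\ra\le0\qquad\forall\lambda\in\hat N_D(\gamma(t))$$
for all but finitely many $t$. Note that $\la\lambda,\gamma'(t)\ra=0$ for these $\lambda$, because $\pm\gamma'(t)\in T_D(\gamma(t))$. The inequality is therefore invariant under regular reparametrization.

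\begin{theorem}\label{geom}
For a closed definable set $D\subset\R^m$, the following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item $D$ is piecewise convex.
\item $D$ bends inward in $\R^m$.
\item If $y\in D$ and $U$ is an open polyhedral cone with $y\in\cl(D\cap(y+U))$, then $T_D(y)\cap U\ne\emptyset$.
\item If $y\in D$ and $\lambda\in\hat N_D(y)$, then $\la\lambda,x-y\ra\le0$ for all $x\in D$ near $y$.
\item $\sigma_{T^2_D(y;v)}(\lambda)\le0$ for all $y\in D$, $v\in T_D(y)$ and $\lambda\in\hat N_D(y)\cap\{v\}^\perp$.
\end{enumerate}
\end{theorem}

The difficult implication is (a)$\Rightarrow$(b). Its proof is an induction on the dimension that uses local versions of (b)$\Rightarrow$(c). In the next four lemmas, $D$ is closed and definable and bends inward in $W$.

\begin{lemma}\label{marg}
Let $\varphi$ be a definable convex $C^2$ function on $O\times\R$, where $O\subset\R^m$ is open and convex. Suppose that for every $s$ in an open interval, the value $\mu(s):=\inf_{x\in D\cap O}\varphi(x,s)$ is attained at a point of $W$. Then, outside a finite set, $\mu$ is $C^2$ and $\mu''\ge0$.
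\end{lemma}
\beginproof
Choose minimizers $x(s)\in W$ definably. Outside a finite set, $x(\cdot)$ is $C^2$ and
$$\mu''(s)=\nabla^2\varphi(x(s),s)\big((x'(s),1),(x'(s),1)\big)+\la\nabla_x\varphi(x(s),s),x''(s)\ra.$$
The first term is nonnegative by convexity. Since $-\nabla_x\varphi(x(s),s)\in\hat N_D(x(s))$, so is the second, with finitely many exceptions.
\endproof

\begin{lemma}\label{poly}
Let $0\in D\cap W$ and let $U$ be an open polyhedral cone with $0\in\cl(D\cap U)$. Then $T_D(0)\cap U\ne\emptyset$.
\end{lemma}
\beginproof
The function
$$\varphi(x,s):=\|x\|+\sum_{i=1}^l\frac{s^2}{\la n_i,x\ra}$$
is smooth, convex and positively homogeneous on $U\times\R$. For $s>0$ the sublevel sets of $\varphi(\cdot,s)$ are compact, so its minimum $\mu(s)$ over $D\cap U$ is attained at some $x(s)$. For every $x\in D\cap U$ we have $\limsup_{s\downarrow0}\mu(s)\le\|x\|$. Hence $\mu(s)\to0$, and $x(s)\in W$ for small $s$.

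By Lemma \ref{marg}, $\mu$ is convex on some interval $(0,s_0]$. Therefore
$$\varphi(x(s)/s,1)=\mu(s)/s\le\mu(s_0)/s_0\qquad(0<s\le s_0).$$
So $x(s)/s$ stays in a compact subset of $U$. Any cluster point as $s\downarrow0$ lies in $T_D(0)\cap U$.
\endproof

The next lemma excludes outward cusps.

\begin{lemma}\label{fat}
Let $D=\cl\inte D$ and $0\in D\cap W$. Then there is a closed ball $B$ of positive radius with $sB\subset D$ for all small $s>0$.
\end{lemma}
\beginproof
We may assume $0\in\bd D$. Put $T:=T_D(0)$. For each $z$, the definable function $\dist(z,D/s)$ has a limit as $s\downarrow0$, and this limit is $\dist(z,T)$.

Let $z(\tau)$, $0<\tau<1$, be an affine parametrization of a segment, and let $\mu_s(\tau):=[\dist(z(\tau),D/s)]^2$. For small $s$, the nearest points of $D$ to $sz(\tau)$ lie in $W$. By Lemma \ref{marg} and (D4), $\mu_s$ is convex on each component of the complement of a finite set whose cardinality is bounded independently of $s$. Take a sequence $s_k\downarrow0$ along which these finite sets converge. It follows that $[\dist(z(\tau),T)]^2$ is convex on each component of the complement of a finite set.

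Near a point of an open stratum of $T$, the function $[\dist(\cdot,T)]^2$ is $C^2$. By the preceding paragraph it is convex there, and so is its zero set. Thus every open stratum of $T$ is an open subset of an affine subspace. This subspace is linear because $T$ is a cone.

Suppose that $\dim T<m$. Then $T$ lies in finitely many hyperplanes through $0$, whose complement is a finite union of open polyhedral cones. Since $0\in\cl\inte D$, one of these cones $U$ satisfies $0\in\cl(D\cap U)$. This contradicts Lemma \ref{poly}.

Hence $\dim T=m>\dim T_{\bd D}(0)$. Choose a closed ball $B$ with center in $T$ that is disjoint from $T_{\bd D}(0)$. For small $s_0$, the connected set $\bigcup_{0<s<s_0}sB$ misses $\bd D$ and meets $D$. It is therefore contained in $D$.
\endproof

\begin{lemma}\label{flux}
Let $D=\cl\inte D$ and $0\in D\cap W$. Let $\Sigma\subset\bd D$ be a definable set near each point of which $D$ is a domain with $C^2$ boundary and outer unit normal $\nu$. Suppose that $\dim((W\cap\bd D)\setminus\Sigma)\le m-2$. If $e\notin T_D(0)$, then $0\in\cl\Sigma$ and
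$$\lim_{\eta\downarrow0}\ \sup\{\la\nu(x),e\ra\mid x\in\Sigma,\ \|x\|<\eta\}>0.$$
\end{lemma}
\beginproof
Assume that the conclusion fails, and let $\|e\|=1$. Take $B$ from Lemma \ref{fat} and a closed $(m-1)$-dimensional disc $\Delta\subset B$ orthogonal to $e$. Fix $R>0$. For small $s$, let $\Delta_s$ be the set of $z\in\Delta$ for which the segment $z+[0,R]e$ is not contained in $D/s$.

For $z\in\Delta_s$, put $\tau_z:=\inf\{\tau\ge0\mid s(z+\tau e)\notin D\}$ and $x_z:=s(z+\tau_ze)$. Then $x_z\in W\cap\bd D$. By the dimension assumption, $x_z\in\Sigma$ for almost all $z\in\Delta_s$. At such an exit point $0\le\la\nu(x_z),e\ra\le\varepsilon_s$, where $\varepsilon_s\to0$ as $s\downarrow0$.

The Jacobian of the orthogonal projection along $e$, restricted to the boundary, is $|\la\nu,e\ra|$. The area formula and (D4), applied to the sets $(\bd D)/s$ in a fixed ball, give ${\cal H}^{m-1}(\Delta_s)=O(\varepsilon_s)$. Hence $\Delta_s\ne\Delta$ for small $s$. Passing to the limit, we obtain $z\in\Delta$ with $z+Re\in T_D(0)$. Dividing by $R$ and letting $R\to\infty$ gives $e\in T_D(0)$, a contradiction.
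\endproof

\begin{proposition}\label{solid}
Let $D=\cl\inte D\subset\R^m$ be definable and let $W$ be a definable open set. Suppose that $D$ is locally convex at all points of $W\cap\bd D$ outside a definable set of dimension at most $m-2$. Then $D$ bends inward in $W$.
\end{proposition}
\beginproof
We use induction on $m$. If $m=1$, then with finitely many exceptions a definable curve is locally constant or lies in $\inte D$, and the assertion is clear.

Let $m\ge2$. By stratification there is a definable relatively open set $\Sigma\subset W\cap\bd D$ such that $D$ is a convex domain with $C^2$ boundary near each point of $\Sigma$, and $Z:=(W\cap\bd D)\setminus\Sigma$ has dimension at most $m-2$.

Suppose that the assertion fails for a curve $\gamma$. The set of parameters at which it fails is definable and infinite, so it contains an interval, on which $\gamma$ is not constant. After shrinking the interval, permuting coordinates and reparametrizing, we have $\gamma(t)=(t,x(t))$, and for every $t\in J$ there is $(\lambda_0,\lambda)\in\hat N_D(\gamma(t))$ with $\la\lambda,x''(t)\ra>0$. Since $\lambda\in\hat N_{D_t}(x(t))$, this gives
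\begin{equation}\label{out}
x''(t)\notin T_{D_t}(x(t))\qquad\forall t\in J.
\end{equation}

By (D2) and (D3), we may shrink $J$ so that for all $t\in J$ we have $D_t=\cl((\inte D)_t)$ and $\dim Z_t\le m-3$, and $t$ is a regular value of the first coordinate on $\Sigma$. (A set of negative dimension is empty.) Then $D_t$ is the closure of its interior. Near each point of $\Sigma_t$ it is a convex domain with $C^2$ boundary, whose outer unit normal we denote by $\nu_t$. Also $(W_t\cap\bd D_t)\setminus\Sigma_t\subset Z_t$. By the induction hypothesis, $D_t$ bends inward in $W_t$.

Apply Lemma \ref{flux} to $D_t$ at $x(t)$, using \eqref{out}. By definable choice there are $\beta(t)>0$ and a definable mapping $z(t,\eta)\in\Sigma_t$ such that
\begin{equation}\label{pos}
\|z(t,\eta)-x(t)\|<\eta,\qquad\la\nu_t(z(t,\eta)),x''(t)\ra>\beta(t).
\end{equation}
Take $J'$ and $\eta_0$ from Lemma \ref{wing}. For $\eta<\eta_0$, the mapping $t\mapsto(t,z(t,\eta))$ is a $C^2$ curve in $\Sigma$. By local convexity, its acceleration $(0,\partial_t^2z)$ has nonpositive inner product with the outer normal of $D$. The last $m-1$ components of this normal form a positive multiple of $\nu_t$. Therefore
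$$\la\nu_t(z(t,\eta)),\partial_t^2z(t,\eta)\ra\le0.$$
Since $\partial_t^2z(t,\eta)\to x''(t)$ and $\|\nu_t\|=1$, this contradicts \eqref{pos} for small $\eta$.
\endproof

\noindent{\bf Proof of Theorem \ref{geom}.}\ \
The implication (b)$\Rightarrow$(c) is Lemma \ref{poly}. For (c)$\Rightarrow$(d) take $U=\{x\mid\la\lambda,x\ra>0\}$. The implication (d)$\Rightarrow$(e) follows from the definition of $T^2_D$. For (e)$\Rightarrow$(b), note that $\gamma''(t)\in T^2_D(\gamma(t);\gamma'(t))$.

(d)$\Rightarrow$(a). If $D$ is a manifold without boundary near $y$, then $\hat N_D(y)$ is its normal space, and (d) shows that $D$ coincides with $y+T_D(y)$ near $y$. Near a point where $D$ is a manifold with boundary, its manifold interior is connected and flat. So $D$ is locally the epigraph of a $C^2$ function within an affine subspace. By (d), the Hessian of this function is positive semidefinite at every point, and $D$ is locally convex.

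(a)$\Rightarrow$(b). Every open stratum of $D$ is a connected locally convex manifold, hence an open subset of an affine subspace. Let ${\cal E}$ be the finite family of these subspaces. For $E\in{\cal E}$, let $D^E$ be the closure of the interior of $D\cap E$ relative to $E$. Then $D=\bigcup_{E\in{\cal E}}D^E$.

Suppose that (b) fails for a curve $\gamma$ at every point of an interval. Among the subspaces $E$ for which $D^E$ contains a subarc of $\gamma$, choose one of largest dimension $k$. Let $W$ be the complement of the union of all $D^{E'}$ with $\dim E'>k$. After shrinking the interval, $\gamma$ lies in $D^E\cap W$.

Stratify the boundary of $D^E$ relative to $E$, compatibly with all the sets $D^{E'}$. Let $y\in W$ belong to a stratum $\Sigma$ of dimension $k-1$. Near $y$, the set $D^E$ is a manifold with boundary $\Sigma$. There are two cases.
\begin{itemize}
\item If $y\in D^{E'}$ for some $E'\ne E$, then $\Sigma\subset E\cap E'$. Since $\dim E'\le k$, this intersection is a proper affine subspace of $E$. So $D^E$ is a half-space of $E$ near $y$.
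\item Otherwise $D=D^E$ near $y$, and $D^E$ is locally convex at $y$ by (a).
\end{itemize}
Proposition \ref{solid}, applied within $E$, shows that $D^E$ bends inward in $W$. As $\hat N_D(\gamma(t))\subset\hat N_{D^E}(\gamma(t))$, this contradicts the choice of $\gamma$.
\endproof

By (d), the definable piecewise convex sets are closed under finite unions and products, and they include all closed convex definable sets. Definability cannot be omitted from Theorem \ref{geom}. The closure of the polygonal arc through the points $(1/j,1/j^2)$, $j\ge1$, satisfies (a) but violates (d) at the origin.

\begin{example}\label{horn}{\rm
We construct a semialgebraic piecewise convex cone in $\R^4$ that is neither outer second-order regular at the origin nor a finite union of convex sets. Let
$$\omega(u):=u^2-\max\{\tfrac1{100}-(u-1)^2,0\},\qquad F(x_1,x_2):=x_1^3\,\omega(x_2/x_1^2),$$
and put
$$D:=\cl\{x\in\R^3\mid x_1>0,\ x_3\ge F(x_1,x_2)\},\qquad K:=\cl\{s(1,x)\mid s>0,\ x\in D\}.$$
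Where $F$ is smooth, we have $\partial_2^2F=\omega''/x_1>0$ and
$$\det\nabla^2F=\omega''(6\omega-2u\omega')-(\omega')^2,\qquad u=x_2/x_1^2.$$
This determinant is $0$ for $|u-1|>\frac1{10}$, and it is $4-16(u-1)-\frac{24}{100}>0$ for $|u-1|<\frac1{10}$. Thus, outside a set of dimension two, every boundary point of $K$ either lies over a locally convex piece of $F$ or lies on a flat piece of the boundary in $\{s=0\}$. By Proposition \ref{solid} and Theorem \ref{geom}, $K$ is piecewise convex.

Since $0\le x_2^2/x_1-F\le x_1^3/100$, we have $T_D(0)=\{x\mid x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$. The points $z(r)=(r,r^2,\frac{99}{100}r^3)$, $r>0$, lie in $D\setminus T_D(0)$. For $v=(1,0,0,0)$ we have $T_K(v)=\R\times T_D(0)$, so $K$ is not contained in $v+T_K(v)$ near $v$. A closed finite union of convex sets would have this inclusion. Moreover, $t=\dist(z(r),T_D(0))$ and $w=2(0,z(r))/t$ satisfy \eqref{seq} with $\bar y=0$ as $r\downarrow0$, while $\dist(w,T^2_K(0;v))=2$.
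}\end{example}

\section{No-gap optimality conditions for cone reducible sets}

We can now prove the main result. A half-line is regarded as a one-dimensional second-order cone, so the side constraints below include ordinary inequalities.

\begin{theorem}\label{main}
Let $K$ be cone reducible at $\bar y$, and let $T_K(\bar y)$ be definable. The following are equivalent, where in {\rm (iii)} and {\rm (iv)} the set $Q$ ranges over finite products of second-order cones.
\begin{enumerate}[{\rm (i)}]
\item $T_K(\bar y)$ is piecewise convex.
\item There is $M\ge0$ such that $\sigma_{T^2_K(y;v)}(\lambda)\le M\|\lambda\|\|v\|^2$ for all $y\in K$ near $\bar y$, $v\in T_K(y)$ and $\lambda\in\hat N_K(y)\cap\{v\}^\perp$.
\item For every problem \eqref{aug}, $q(d)=p(d)$ holds whenever $d\in T_\Phi(\bar x)$, $\nabla f(\bar x)d=0$ and MSCQ holds at $\bar x$ in direction $d$.
\item For every problem \eqref{aug} satisfying NNAMCQ at $\bar x$, the point $\bar x$ is a local minimizer whenever it is stationary and every $d\in C(\bar x)\setminus\{0\}$ satisfies
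\begin{equation}\label{test}
\nabla f(\bar x)w\ge0\quad\forall w\in T''_\Phi(\bar x;d),\qquad p(d)>0.
\end{equation}
\end{enumerate}
\end{theorem}
\beginproof
Let $\Xi$ be a normalized reduction and $D=T_K(\bar y)$.

(i)$\Leftrightarrow$(ii). For $y\in K$ near $\bar y$, put $y'=\Xi(y)$, $v'=\nabla\Xi(y)v$ and $\lambda=\nabla\Xi(y)^T\lambda'$. These formulas identify the tangent vectors and Fr\'echet normals of $K$ with those of $D$, and Taylor expansion gives
$$\sigma_{T^2_D(y';v')}(\lambda')=\sigma_{T^2_K(y;v)}(\lambda)+\la\lambda',\nabla^2\Xi(y)(v,v)\ra.$$
So (ii) is equivalent to the same kind of bound for $D$ near $0$. By \eqref{cone}, replacing $y'$ by $sy'$ multiplies the left-hand side by $1/s$. Such a bound therefore holds if and only if $D$ satisfies Theorem \ref{geom}(e).

(i)$\Rightarrow$(iii). The set $Q$ is cone reducible at each of its points, with a convex semialgebraic tangent cone. Passing to the product and reducing, we may assume that the constraint is $g(x)\in D$, where $g(\bar x)=0$ and $D$ is a definable piecewise convex cone. By Theorem \ref{general}, it suffices to show that $D$ is weakly second-order regular at $0$ in every direction $v\in D$.

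Let $P=\{w\mid\la n_i,w\ra\le\beta_i\ \forall i\}$ contain a sequence $w_k$ as in \eqref{seq}, and put $\tau_k=t_k/2$. Then $v+\tau_kw_k\in D$. For $\varepsilon>0$, the vectors $(\tau_kw_k,\tau_k)$ tend to zero and lie in the open polyhedral cone
$$U:=\{(z,\tau)\mid\tau>0,\ \la n_i,z\ra<(\beta_i+\varepsilon)\tau\ \ \forall i\}.$$
Apply Theorem \ref{geom}(c) to $D\times\R$ at $(v,0)$. We obtain $z\in T_D(v)=T^2_D(0;v)$ with $\la n_i,z\ra<\beta_i+\varepsilon$ for all $i$. By Hoffman's lemma, $\dist(z,P)=O(\varepsilon)$.

(iii)$\Rightarrow$(iv). If $\bar x$ is not a local minimizer, there are feasible points $\bar x+t_kd_k$ with smaller objective value, where $t_k\downarrow0$ and the unit vectors $d_k$ converge to some $d$. Then $d\in C(\bar x)\cap T_\Phi(\bar x)$, and $\nabla f(\bar x)d=0$ by stationarity. Hence $p(d)=q(d)\le0$, contrary to \eqref{test}.

(iv)$\Rightarrow$(i). Suppose that $D$ is not piecewise convex. By Theorem \ref{geom}(b), there are a $C^2$ curve $\gamma$ in $D$ and $\lambda\in\hat N_D(v)$, where $v=\gamma(0)$, such that $\la\lambda,\gamma''(0)\ra>0$. We have $\la\lambda,v\ra=\la\lambda,\gamma'(0)\ra=0$. Also $v\ne0$, since otherwise $\lambda\in D^\circ$ and $\la\lambda,\gamma(\cdot)\ra$ would have a maximum at $0$. Rescaling $\gamma$, we assume $\|v\|=1$.

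For $\delta>0$, consider the following problem in $x=(z,r,\eta)$ near $\bar x=0$:
\begin{equation}\label{bad}
\begin{aligned}
\min\quad&\eta+\delta(r-\la v,z\ra)-\tfrac12\la v,z\ra^2\\
{\rm s.t.}\quad&\Xi^{-1}(z)\in K,\qquad\|z\|\le r,\qquad|\la\lambda,z\ra-\la v,z\ra^2|\le\eta.
\end{aligned}
\end{equation}
Here $\Xi^{-1}$ is extended from a neighborhood of $0$ to a $C^2$ mapping on $\R^m$. Near $0$, the first constraint says that $z\in D$. NNAMCQ holds: the derivatives in $r$ and $\eta$ force the two second-order cone components of an abnormal multiplier to vanish, and the derivative in $z$ then does the same for the remaining component.

The linear part $\eta+\delta(r-\la v,z\ra)$ of the objective is nonnegative on $\Phi$. Hence $\bar x$ is stationary and the first condition in \eqref{test} holds. A critical direction satisfies $\eta=0$ and $r=\|z\|=\la v,z\ra$, so $C(\bar x)$ is the ray generated by $d=(v,1,0)$. If $(w_z,w_r,w_\eta)\in T^2_\Phi(\bar x;d)$, then $w_z\in T_D(v)$, and so $\la\lambda,w_z\ra\le0$. Moreover,
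$$w_r\ge\la v,w_z\ra,\qquad w_\eta\ge|\la\lambda,w_z\ra-2|\ge2.$$
Since $\nabla^2f(\bar x)(d,d)=-1$, we get $p(d)\ge1$. Thus \eqref{test} holds for every $\delta>0$.

Now put
$$t(s):=\frac{\la\lambda,\gamma(s)\ra}{\la v,\gamma(s)\ra^2}=\tfrac12\la\lambda,\gamma''(0)\ra s^2+o(s^2),\qquad z(s):=t(s)\gamma(s).$$
For small $s>0$ we have $z(s)\in D$ and $\la\lambda,z(s)\ra=\la v,z(s)\ra^2$. So $x(s):=(z(s),\|z(s)\|,0)$ is feasible and tends to $\bar x$. The function $\|\cdot\|-\la v,\cdot\ra$ is smooth near $v$ and attains its minimum $0$ there. Hence $\|\gamma(s)\|-\la v,\gamma(s)\ra\le M't(s)$ for small $s$, with $M'$ independent of $\delta$. It follows that
$$f(x(s))\le(\delta M'-\tfrac12+o(1))\,t(s)^2.$$
For small $\delta$ the right-hand side is negative, and $\bar x$ is not a local minimizer.
\endproof

Exactness yields a no-gap condition with the sharp constant for isolated minimizers, and also for weak sharp minimizers whose nonuniqueness is due to symmetry.

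\begin{corollary}\label{modulus}
Let $\bar x$ be a stationary point of \eqref{op} at which MSCQ holds. Suppose that $q=p$ on $C(\bar x)$. This is the case if $K$ is cone reducible at $g(\bar x)$ with a definable piecewise convex tangent cone. Let $S$ be the orbit of $\bar x$ under a compact, possibly trivial, group of orthogonal transformations that preserve $f$ and $\Phi$. Put
$$\Gamma:=\{d\in C(\bar x)\mid d\perp T_S(\bar x),\ \|d\|=1\},\qquad\bar\kappa:=\tfrac12\inf_{d\in\Gamma}p(d).$$
Then \eqref{growth} holds for every positive $\kappa<\bar\kappa$ and for no $\kappa>\bar\kappa$. In particular, it holds for some $\kappa>0$ if and only if $p(d)>0$ for all $d\in\Gamma$.
\end{corollary}
\beginproof
The orbit $S$ is a compact smooth manifold. Suppose that \eqref{growth} fails along feasible points $x_k\to\bar x$. Then $t_k:=\dist(x_k,S)>0$. After applying group elements, we may assume that $\bar x$ is a nearest point of $S$ to $x_k$. A cluster point $d$ of $(x_k-\bar x)/t_k$ belongs to $\Gamma$ and satisfies $q(d)\le2\kappa$, so $\bar\kappa\le\kappa$.

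Conversely, for $d\in\Gamma$ we have $\dist(\bar x+td',S)/t\to1$ as $t\downarrow0$ and $d'\to d$. So \eqref{growth} implies $q(d)\ge2\kappa$. The last assertion holds because $q$ is lower semicontinuous and $\Gamma$ is compact.
\endproof

When the tangent cone is not piecewise convex, the gap between $q$ and $p$ is controlled by the directional M-multipliers
$$\Lambda(\bar x;d):=\{\lambda\in N_K(g(\bar x);\nabla g(\bar x)d)\mid\nabla_xL(\bar x,\lambda)=0\}.$$
The following bounds are analogous to those of Gauvin and Dubeau \cite{gd} for value functions. The upper bound is in substance the necessary condition of \cite{gyz}. The lower bound gives a sufficient condition that does not involve $T''$.

\begin{theorem}\label{bounds}
Let $\bar x$ be a stationary point of \eqref{op}, and let $K$ be cone reducible at $\bar y=g(\bar x)$ with normalized reduction $\Xi$. Let $d\in C(\bar x)$ and let MSCQ hold at $\bar x$ in direction $d$. Put
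$$H(\lambda):=\nabla^2_{xx}L(\bar x,\lambda)(d,d)+\la\lambda,\nabla^2\Xi(\bar y)(\nabla g(\bar x)d,\nabla g(\bar x)d)\ra.$$
Then $\Lambda(\bar x;d)\ne\emptyset$ and
$$\inf_{\lambda\in\Lambda(\bar x;d)}H(\lambda)\le q(d)\le p(d)\le\sup_{\lambda\in\Lambda(\bar x;d)}H(\lambda).$$
In particular, if $\Lambda(\bar x;d)=\{\lambda\}$, then $q(d)=p(d)=H(\lambda)$.
\end{theorem}
\beginproof
We replace $g$ by $\Xi\circ g$ and $K$ by the cone $D$. Then $\la c,d\ra=0$ and
$$H(\lambda)=a+\la\lambda,b\ra,\qquad\Lambda(\bar x;d)=\{\lambda\in N_D(Ad)\mid c+A^T\lambda=0\}.$$
Let $\ell$ be an MSCQ constant, $\rho:=\ell\|c\|+1$, and
$$\Theta(h,z,\tau):=\la c,h\ra+\rho\|Ah+\tau b-z\|.$$
Every subgradient of this convex function has the form $(c+A^T\lambda,-\lambda,\la\lambda,b\ra)$ with $\|\lambda\|\le\rho$. For $h$ in a small closed ball $V$ around $d$ and $z\in D$, MSCQ applied at $\bar x+th$ gives $h'\in T_\Phi(\bar x)$ with $\|h'-h\|\le\ell\|Ah-z\|$. By stationarity,
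\begin{equation}\label{pen}
\Theta(h,z,0)\ge0\qquad\forall(h,z)\in V\times D.
\end{equation}

For the lower bound, let $\beta>q(d)-a$ be real. Take feasible points $\bar x+t_kh_k$ that realize \eqref{defq}, and put $\tau_k=t_k/2$ and $z_k=g(\bar x+t_kh_k)/t_k\in D$. Taylor expansion gives $z_k\to Ad$ and $\Theta(h_k,z_k,\tau_k)-\beta\tau_k<0$ for large $k$. By \eqref{pen}, the function $\Theta-\beta\tau$ is at least $-(\rho\|b\|+|\beta|)\tau_k$ on $V\times D\times[0,\tau_k]$.

Ekeland's principle provides a point $(h_k',z_k',\tau_k')$ of this set, within distance $\sqrt{\tau_k}$ of $(h_k,z_k,\tau_k)$, at which $\Theta-\beta\tau$ is negative. This point minimizes $\Theta-\beta\tau$ plus a perturbation with Lipschitz constant $O(\sqrt{\tau_k})$. We have $h_k'\in\inte V$, and $\tau_k'>0$ by \eqref{pen}. The first-order optimality condition gives $\lambda_k$ with $\|\lambda_k\|\le\rho$ and
$$c+A^T\lambda_k\to0,\qquad\dist(\lambda_k,N_D(z_k'))\to0,\qquad\la\lambda_k,b\ra\le\beta+o(1).$$
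A cluster point $\lambda$ belongs to $\Lambda(\bar x;d)$ and satisfies $H(\lambda)\le a+\beta$.

For the upper bound, let $T:=T_D(Ad)$ and $\theta:=p(d)-a$. Taking difference quotients in \eqref{pen} at $(d,Ad)$ shows that $\Theta(\cdot,\cdot,0)\ge0$ on $\R^n\times T$. Every $w\in T^2_\Phi(\bar x;d)$ satisfies $Aw+b\in T$, so $\theta\ge-\rho\|b\|$. By Lemma \ref{est} and \eqref{cone}, $\theta\le\Theta(\cdot,\cdot,1)$ on $\R^n\times T$. Thus $\theta$ is finite, and by homogeneity $\Theta-\theta\tau\ge0$ on $\R^n\times T\times[1,\infty)$. Ekeland's principle now gives $z_k'\in T$ and $\lambda_k$ with $\|\lambda_k\|\le\rho$ and
$$c+A^T\lambda_k\to0,\qquad\dist(\lambda_k,N_T(z_k'))\to0,\qquad\la\lambda_k,b\ra\ge\theta-o(1).$$
Since $N_T(z_k')\subset N_D(Ad)$ by \cite[Proposition 6.27]{rw}, a cluster point $\lambda$ belongs to $\Lambda(\bar x;d)$ and satisfies $H(\lambda)\ge p(d)$.
\endproof

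\section{Applications to complementarity and rank constraints}

For a closed convex cone $Q$, let $\Omega_Q:=\{(y,z)\in Q\times Q^\circ\mid\la y,z\ra=0\}$ be its complementarity set. We call $K$ \emph{exact at $\bar y$} if the equivalent conditions of Theorem \ref{main} hold.

\begin{corollary}\label{classes}
In each of the following cases, the set is cone reducible at the given point and has a definable tangent cone there.
\begin{enumerate}[{\rm (i)}]
\item Let $Q$ be a definable closed convex cone. Then $\Omega_Q$ is exact at the origin if and only if $Q$ is polyhedral.
\item Let $Q$ be the cone of positive semidefinite matrices of order $k$. Then $\Omega_Q$ is exact at $(\bar Y,\bar Z)\in\Omega_Q$ if and only if ${\rm rank}\,\bar Y+{\rm rank}\,\bar Z\ge k-1$.
\item Let $Q$ be a second-order cone of dimension at least three. Then $\Omega_Q$ is exact at every point except the origin.
\item Let $0<r<\min\{k,l\}$. The set of $k\times l$ matrices of rank at most $r$ is exact at one of its points $\bar Y$ if and only if ${\rm rank}\,\bar Y=r$.
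\end{enumerate}
\end{corollary}
\beginproof
(i) By Moreau's decomposition, the cone $\Omega_Q$ is linearly isomorphic to the graph of the metric projection $\Pi_Q$. If $Q$ is polyhedral, this graph is a finite union of polyhedra, so it is piecewise convex.

Conversely, if the graph is piecewise convex, then its open strata are flat. By density, $\Pi_Q$ is a continuous selection of finitely many distinct affine mappings. Choose finitely many hyperplanes containing all points at which two of these mappings agree. Then $\Pi_Q$ is affine on the closure of each open cell of this arrangement. Its range $Q$ is a convex finite union of polyhedra, hence polyhedral.

(ii) Put $X=Y+Z$ and $j=\dim\ker(\bar Y+\bar Z)$. Near $\bar X=\bar Y+\bar Z$ there is an analytic orthogonal matrix $P=P(X)$ with $P^TXP={\rm diag}(X_+,X_0,X_-)$. Here $X_+$ is positive definite, $X_-$ is negative definite, and the block $X_0$ has order $j$ and vanishes at $\bar X$. The derivative of $X\mapsto X_0$ at $\bar X$ is the compression to $\ker\bar X$, which is surjective. Hence
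$$(X,Y)\mapsto\big(X_0,\ P^TYP-{\rm diag}(X_+,0,0)\big)$$
is a submersion. The relation $Y=\Pi_Q(X)$ says that its second component equals ${\rm diag}(0,\Pi(X_0),0)$, where $\Pi$ is the projection onto the positive semidefinite cone of order $j$. Thus $\Omega_Q$ reduces to a linearly embedded copy of the graph of $\Pi$. By (i), this graph is piecewise convex if and only if $j\le1$.

(iii) The origin is covered by (i). At another point, put $x=y+z=(x_0,x')\ne0$. If $x'=0$, then $\Pi_Q$ is locally linear. Otherwise the spectral values $x_0\pm\|x'\|$ form a submersion, the spectral vectors are smooth, and at most one spectral value vanishes. As in (ii), $\Omega_Q$ reduces to a point or to the graph of $s\mapsto\max\{s,0\}$.

(iv) Let $s={\rm rank}\,\bar Y$. The Schur complement of a nonsingular $s\times s$ submatrix reduces the set to the cone of $(k-s)\times(l-s)$ matrices of rank at most $r-s$. For $s=r$ this cone is $\{0\}$. For $s<r$ it is a manifold near each matrix of rank $r-s$. It is not locally convex there, because it contains arbitrarily close matrices whose midpoint has rank $r-s+1$.
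\endproof

At all these points, Theorem \ref{bounds} and Corollary \ref{modulus} still give a no-gap condition under MSCQ if the multiplier is unique in each nonzero critical direction. The directional nondegeneracy condition of \cite{gyz,moyz} guarantees this uniqueness.

We give two examples in which all side constraints are scalar inequalities. The first exhibits the gap in four variables. The second shows that no fixed fractional power can take the place of the parabolic scale.

\begin{example}{\rm
Let $Q=\{y\in\R^3\mid y_0\ge\|(y_1,y_2)\|\}$ and $Jy:=(-y_0,y_1,y_2)$. Consider
$$\min\ \eta-\tfrac12y_1^2\quad{\rm s.t.}\quad(y,Jy)\in\Omega_Q,\qquad-\eta\le y_0-y_1-y_1^2\le\eta$$
at the origin. The complementarity constraint means $y\in\bd Q$. Every $(y',z')\in\Omega_Q$ has $y'\in\bd Q$ or $Jz'\in\bd Q$, so $\dist(y,\bd Q)\le\dist((y,Jy),\Omega_Q)$. Since $\eta$ can be increased freely, MSCQ holds.

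The origin is stationary, and its critical cone is generated by $d=(1,1,0,0)$. Every $w\in T''_\Phi(0;d)$ has $w_\eta\ge0$. Moreover $T^2_\Phi(0;d)=\{w\mid w_0=w_1,\ w_\eta\ge2\}$, so $p(d)=1$. Thus \eqref{nec} holds with $S=\{0\}$ and $\kappa=1/4$. However, the points
$$y=\big(t+t^2,\ t,\ \sqrt{2t^3+t^4}\big),\qquad\eta=0,\qquad t>0,$$
are feasible and have objective value $-t^2/2$.
}\end{example}

\begin{example}{\rm
Let $k\ge2$, and let $Q$ be the second-order cone in $\R^{k+2}$, with coordinates numbered from $0$. Consider
\begin{align*}
\min\quad&\eta-\tfrac14y_1^2\\
{\rm s.t.}\quad&(y,z)\in\Omega_Q,\quad|y_{k+1}-y_1^2|\le\eta,\quad|y_{i+1}+y_i-z_i|\le\eta\ \ (i=1,\dots,k).
\end{align*}
NNAMCQ holds at the origin. Let $d=(e_0+e_1,\,-e_0+e_1,\,0)$. At feasible points of the form $td+o(t)$ we have $z_i=(1+\xi)y_i$ for $i\ge1$, with a common number $\xi=o(1)$. Hence $|y_{i+1}-\xi y_i|\le\eta$.

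If the point has the form $td+o(t^{1+1/k})$, then $\xi=o(t^{1/k})$ and $|y_{k+1}|\le o(t^2)+(1+o(1))\eta$. It follows that $\eta\ge(\frac12-o(1))t^2$, and the objective is at least $(\frac14-o(1))t^2$. On the other hand, the choice $\xi=t^{1/k}$, $y_{i+1}=\xi^it$ for $0\le i\le k$, and $\eta=0$ gives feasible points $td+O(t^{1+1/k})$ with objective value $-t^2/4$. So descent in direction $d$ is possible, but only with a deviation from the ray of order at least $t^{1+1/k}$.
}\end{example}

\section{Conclusions}

We have characterized the constraint sets whose second-order tangent sets are exact under MSCQ when side constraints are allowed. For general closed sets, the criterion is weak second-order regularity. For sets reducible to a definable cone, it is piecewise convexity of that cone, which can be checked at smooth points. Nonpolyhedral complementarity sets and rank constraints fail this test at the points listed in Corollary \ref{classes}, where uniqueness of the directional multiplier restores exactness for stationary points. Our results concern one feasible point at a time. They characterize \eqref{growth} for isolated minimizers and for orbits of compact orthogonal symmetry groups. For a general solution set one also needs uniformity along $S$, which we have not addressed.

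\begin{thebibliography}{99}

\bibitem{bgyzz} M. Benko, H. Gfrerer, J.J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, SIAM J. Optim. 33 (2023).

\bibitem{bcs} J.F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, SIAM J. Optim. 9 (1999).

\bibitem{bs} J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

\bibitem{cyzz} J.-S. Chen, J.J. Ye, J. Zhang and J. Zhou, Exact formula for the second-order tangent set of the second-order cone complementarity set, SIAM J. Optim. 29 (2019).

\bibitem{vdd} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{vdm} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).

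\bibitem{gd} J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982).

\bibitem{gj} J. Gauvin and R. Janin, Directional behaviour of optimal solutions in nonlinear mathematical programming, Math. Oper. Res. 13 (1988).

\bibitem{gfr14} H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014).

\bibitem{gyz} H. Gfrerer, J.J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, Math. Oper. Res. 47 (2022).

\bibitem{le} C.T. Le, On directional second-order tangent sets of analytic sets and applications in optimization, arXiv:2601.09991, 2026.

\bibitem{liupan} Y. Liu and S. Pan, Second-order optimality conditions for mathematical program with semidefinite cone complementarity constraints and applications, Set-Valued Var. Anal. 30 (2022).

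\bibitem{loi} T.L. Loi, Verdier and strict Thom stratifications in o-minimal structures, Illinois J. Math. 42 (1998).

\bibitem{moyz} X. Ma, W. Ouyang, J.J. Ye and B. Zhang, On second-order weak sharp minima of general nonconvex set-constrained optimization problems, arXiv preprint, July 2025.

\bibitem{mms} A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, Parabolic regularity in geometric variational analysis, Trans. Amer. Math. Soc. 374 (2021).

\bibitem{oyz} W. Ouyang, J.J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem, SIAM J. Optim. 35 (2025).

\bibitem{penot} J.-P. Penot, Second-order conditions for optimization problems with constraints, SIAM J. Control Optim. 37 (1998).

\bibitem{rw} R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{val} F.A. Valentine, Convex Sets, McGraw-Hill, 1964.

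\end{thebibliography}
\end{document}
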